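\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Hi}{\mathcal{H}}
\def\tto{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Proving the convergence of the\\ averaged alternating modified reflections algorithm\\ from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaged alternating modified reflections algorithm of Arag\'on Artacho and Campoy computes the resolvent of the sum of two maximally monotone operators on a Hilbert space. Its convergence was established by transforming the operators and invoking the convergence theorem for the Douglas--Rachford algorithm. We give a proof of about one page that needs neither the transformation nor any convergence theorem for another algorithm. One elementary inequality yields both the strong convergence of the shadows and the weak convergence of the iterates. The proof only requires the relaxation parameters to have a divergent sum, which is less than the original theorem assumes.
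\end{abstract}

\section{Introduction}

The \emph{averaged alternating modified reflections (AAMR) algorithm} was devised by Arag\'on Artacho and Campoy to project onto an intersection of convex sets~\cite{AAMR}, and they extended it to monotone operators in~\cite{AC}. Let $A$ and $B$ be maximally monotone operators on a real Hilbert space $\Hi$, let $q\in\Hi$, and fix $\gamma>0$ and $\beta\in{]0,1[}$. The algorithm addresses the problem
\begin{equation}\label{eq:problem}
\text{Find } p=J_{\frac{\gamma}{2(1-\beta)}(A+B)}(q),
\end{equation}
where $J$ stands for the resolvent (see Definition~\ref{def:resolvent}). Writing $A_{-q}:=A(q+\cdot)$ and $B_{-q}:=B(q+\cdot)$, it iterates
\begin{equation}\label{eq:AAMR}
x_{n+1}:=(1-\lambda_n)x_n+\lambda_n(2\beta J_{\gamma B_{-q}}-\Id)(2\beta J_{\gamma A_{-q}}-\Id)(x_n),\quad n=0,1,2,\ldots,
\end{equation}
with $\lambda_n\in[0,1]$. Suppose that~\eqref{eq:problem} has a solution $p$ and that $\sum_{n\geq0}\lambda_n(1-\lambda_n)=+\infty$. The main result of~\cite{AC}, Theorem~3.1 there, states that $x_{n+1}-x_n\to0$, that $(x_n)_{n=0}^\infty$ converges weakly to a fixed point $x^\star$ with $J_{\gamma A}(q+x^\star)=p$, and that the \emph{shadows} $J_{\gamma A}(q+x_n)$ converge strongly to $p$.

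The proof in~\cite{AC}, inspired by Combettes~\cite{C09}, builds two strongly monotone operators out of $A$ and $B$, called \emph{strengthenings}. For these, \eqref{eq:AAMR} is the Douglas--Rachford (DR) algorithm of Lions and Mercier~\cite{LM79}. All the asymptotic analysis is then supplied by the DR convergence theorem~\cite[Theorem~26.11]{BC17}, which rests in turn on the Krasnosel'ski\u{\i}--Mann theorem~\cite[Theorem~5.15]{BC17}. The later derivations by Alwadani, Bauschke, Moursi and Wang~\cite[Theorem~3.2]{ABMW} and by Dao and Phan~\cite[Theorem~3.2 and Corollary~3.5]{DPres}, both for constant $\lambda_n$, take the same route, and the reduction was made systematic in~\cite{ACT}. Arag\'on-Artacho and Torregrosa-Bel\'en~\cite[Theorems~3.3 and~3.6]{AT} analyze a more general three-operator scheme without the Krasnosel'ski\u{\i}--Mann theorem. They identify the weak cluster points by means of an auxiliary maximally monotone operator on $\Hi^3$, treat strong convergence afterwards, and reach the resolvent of the sum through strengthenings again.

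Our aim is to prove the whole of~\cite[Theorem~3.1]{AC} without this machinery. The point is that AAMR is easier to analyze than the algorithm it is reduced to. Because $\beta<1$, each of the two factors in~\eqref{eq:AAMR} decreases the squared distance between two points by at least $4\beta(1-\beta)$ times the squared distance between their resolvents. Keeping both of these terms gives inequality~\eqref{eq:key} below. Summed along the iteration, it makes the fixed point residual vanish. Taken to the limit, it shows at once that the shadows converge strongly and that each weak cluster point is a fixed point with the right shadow. The only results we quote in the proof are Minty's theorem, which is already needed for~\eqref{eq:AAMR} to be defined, and the weak sequential compactness of bounded sets.

The contribution is this shorter argument, whose individual ingredients are known. The estimate for one factor is a case of~\cite[Proposition~3.9(i)]{DPada}. Inequalities that retain both resolvent terms were used to obtain strong convergence of DR shadows by Davis and Yin~\cite[Theorem~2.1]{DY} and by Dao and Phan~\cite[Theorem~4.2]{DPada}, with relaxation parameters bounded away from zero and constant, respectively; see also~\cite[Lemma~3.2]{AT}. The monotonicity of the residual is a classical step in the analysis of the Krasnosel'ski\u{\i}--Mann iteration (see the proof of~\cite[Theorem~5.15]{BC17}), and our treatment of weak cluster points adapts that of Opial~\cite{Opial}. Each of these is proved below in the form in which it is used.

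Section~\ref{sec:prelim} fixes the notation and states the two quoted facts. Section~\ref{sec:AAMR} contains the proof, followed by a comparison with the original one.

\section{Preliminaries}\label{sec:prelim}

The inner product and the norm of $\Hi$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\Hi\times\Hi$ is normed by $\|(u,v)\|^2:=\|u\|^2+\|v\|^2$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. We write $\Id$ for the identity, $\ran A$ for the range of an operator $A$, and $\Fix T$ for the set of fixed points of a mapping $T$.

\begin{definition}\label{def:resolvent}
A set-valued operator $A:\Hi\tto\Hi$ is \emph{monotone} if $\langle u-v,a-b\rangle\geq0$ whenever $a\in A(u)$ and $b\in A(v)$. It is \emph{maximally monotone} if, in addition, it has no proper monotone extension. Its \emph{resolvent} is $J_A:=(\Id+A)^{-1}$, so that $u\in J_A(x)$ means $x-u\in A(u)$.
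\end{definition}

If $A$ is monotone, $u\in J_A(x)$ and $v\in J_A(y)$, then $\langle u-v,(x-u)-(y-v)\rangle\geq0$. Hence $J_A$ is single-valued on its domain, where it satisfies
\begin{equation}\label{eq:firm}
\|J_A(x)-J_A(y)\|^2\leq\langle x-y,J_A(x)-J_A(y)\rangle.
\end{equation}

\begin{fact}[Minty's theorem]\label{fact:Minty}
If $A:\Hi\tto\Hi$ is maximally monotone and $\gamma>0$, then $J_{\gamma A}$ is defined on all of $\Hi$.
\end{fact}
\begin{proof}
See~\cite{Minty} or~\cite[Theorem~21.1]{BC17}.
\end{proof}

By a \emph{weak cluster point} of a sequence we mean the weak limit of a subsequence.

\begin{fact}[Weak sequential compactness]\label{fact:weak}
A bounded sequence in $\Hi$ has a weak cluster point. If it has only one, then it converges weakly to that point.
\end{fact}
\begin{proof}
See~\cite[Lemmas~2.45 and~2.46]{BC17}.
\end{proof}

\section{Convergence of the averaged alternating modified reflections method}\label{sec:AAMR}

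Fix maximally monotone operators $A,B:\Hi\tto\Hi$, a point $q\in\Hi$, and parameters $\gamma>0$ and $\beta\in{]0,1[}$. Abbreviate $J_1:=J_{\gamma A_{-q}}$ and $J_2:=J_{\gamma B_{-q}}$. By the definition of the resolvent,
\begin{equation}\label{eq:J}
u=J_1(x)\quad\Leftrightarrow\quad x-u\in\gamma A(q+u)\quad\Leftrightarrow\quad q+u=J_{\gamma A}(q+x),
\end{equation}
and likewise for $J_2$ and $B$. Both mappings satisfy~\eqref{eq:firm} and, by Fact~\ref{fact:Minty}, are defined everywhere. We keep track of the two resolvent values computed in one iteration.

\begin{definition}
Let $M_i:=2\beta J_i-\Id$ for $i=1,2$, and let $T:=M_2M_1$. The \emph{shadow pair} of a point $x\in\Hi$ is
\[
S(x):=\big(J_1(x),\,J_2M_1(x)\big)\in\Hi\times\Hi.
\]
\end{definition}

In this notation, \eqref{eq:AAMR} reads $x_{n+1}=(1-\lambda_n)x_n+\lambda_nT(x_n)$. Since $T=2\beta J_2M_1-M_1$, the residual of $T$ is a multiple of the gap between the two components of $S$:
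\begin{equation}\label{eq:gap}
x-T(x)=2\beta\big(J_1(x)-J_2M_1(x)\big).
\end{equation}
The following is the inequality of the title.

\begin{proposition}\label{prop:key}
Let $c:=4\beta(1-\beta)>0$. For all $x,y\in\Hi$,
\begin{equation}\label{eq:key}
\|T(x)-T(y)\|^2+c\,\|S(x)-S(y)\|^2\leq\|x-y\|^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $i\in\{1,2\}$ and $d:=J_i(x)-J_i(y)$. By~\eqref{eq:firm},
\[
\|M_i(x)-M_i(y)\|^2=\|x-y\|^2-4\beta\langle x-y,d\rangle+4\beta^2\|d\|^2\leq\|x-y\|^2-c\,\|d\|^2.
\]
Write this for $i=1$ at the points $x,y$ and for $i=2$ at the points $M_1(x),M_1(y)$, and add.
\end{proof}

We can now prove the convergence theorem. It contains~\cite[Theorem~3.1]{AC}, because $\lambda_n\geq\lambda_n(1-\lambda_n)$.

\begin{theorem}[Convergence of AAMR]\label{th:AAMR}
Let $A,B:\Hi\tto\Hi$ be maximally monotone, $\gamma>0$, $\beta\in{]0,1[}$ and $q\in\ran\big(\Id+\frac{\gamma}{2(1-\beta)}(A+B)\big)$, and put $p:=J_{\frac{\gamma}{2(1-\beta)}(A+B)}(q)$. Take $\lambda_n\in[0,1]$ with $\sum_{n\geq0}\lambda_n=+\infty$. For every $x_0\in\Hi$, the sequence generated by~\eqref{eq:AAMR} satisfies:
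\begin{enumerate}[label=(\roman*)]
\item $x_{n+1}-x_n\to0$;\label{it:i}
\item $x_n\rightharpoonup x^\star$ for some $x^\star\in\Fix T$, and $J_{\gamma A}(q+x^\star)=p$;\label{it:ii}
\item $J_{\gamma A}(q+x_n)\to p$.\label{it:iii}
\end{enumerate}
\end{theorem}
\begin{proof}
The point $p$ is well defined because $A+B$ is monotone. Put $s:=p-q$, choose $a\in\gamma A(p)$ and $b\in\gamma B(p)$ with $a+b=-2(1-\beta)s$, and let $z:=s+a$. By~\eqref{eq:J}, $J_1(z)=s$. Hence $M_1(z)=(2\beta-1)s-a=s+b$, and so $J_2M_1(z)=s$. In view of~\eqref{eq:gap},
\[
S(z)=(s,s)\quad\text{and}\quad T(z)=z.
\]

\ref{it:i}: For every $y\in\Fix T$, the convexity of $\|\cdot\|^2$ and~\eqref{eq:key} give
\begin{equation}\label{eq:descent}
\begin{aligned}
\|x_{n+1}-y\|^2&\leq(1-\lambda_n)\|x_n-y\|^2+\lambda_n\|T(x_n)-y\|^2\\
&\leq\|x_n-y\|^2-c\lambda_n\|S(x_n)-S(y)\|^2.
\end{aligned}
\end{equation}
Taking $y=z$, we see that $(x_n)_{n=0}^\infty$ is bounded and that $\sum_{n\geq0}\lambda_n\|S(x_n)-(s,s)\|^2<+\infty$. Since $\sum_{n\geq0}\lambda_n=+\infty$, we have $S(x_n)\to(s,s)$ along a subsequence, and along it $x_n-T(x_n)\to0$ by~\eqref{eq:gap}. Now $T$ is nonexpansive by~\eqref{eq:key}, and $x_{n+1}$ lies on the segment from $x_n$ to $T(x_n)$, so
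\begin{equation}\label{eq:residual}
\|x_{n+1}-T(x_{n+1})\|\leq\|x_{n+1}-T(x_n)\|+\|x_n-x_{n+1}\|=\|x_n-T(x_n)\|.
\end{equation}
Therefore $x_n-T(x_n)\to0$ along the whole sequence, and $x_{n+1}-x_n=\lambda_n(T(x_n)-x_n)\to0$.

\ref{it:iii}: Fix any $y\in\Hi$ and write~\eqref{eq:key} at the points $x_n,y$. As $(x_n)_{n=0}^\infty$ is bounded and $x_n-T(x_n)\to0$, replacing $T(x_n)$ by $x_n$ causes an error that tends to zero. Thus,
\begin{equation}\label{eq:limit}
c\,\|S(x_n)-S(y)\|^2\leq\|x_n-y\|^2-\|x_n-T(y)\|^2+o(1).
\end{equation}
For $y=z$, this says that $S(x_n)\to(s,s)$. In particular, $J_{\gamma A}(q+x_n)=q+J_1(x_n)\to q+s=p$.

\ref{it:ii}: By Fact~\ref{fact:weak}, there is a subsequence with $x_{n_k}\rightharpoonup x^\star$ for some $x^\star\in\Hi$. For every $w\in\Hi$,
\begin{equation}\label{eq:Opial}
\|x_{n_k}-x^\star\|^2-\|x_{n_k}-w\|^2=2\langle x_{n_k}-x^\star,w-x^\star\rangle-\|x^\star-w\|^2\to-\|x^\star-w\|^2.
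\end{equation}
Take $y=x^\star$ in~\eqref{eq:limit} and pass to the limit along the subsequence, using~\eqref{eq:Opial} with $w=T(x^\star)$:
\[
c\,\|(s,s)-S(x^\star)\|^2\leq-\|x^\star-T(x^\star)\|^2.
\]
Both sides must vanish, so $x^\star\in\Fix T$ and $J_{\gamma A}(q+x^\star)=q+s=p$. Any other weak cluster point $w$ belongs to $\Fix T$ for the same reason, so $\|x_n-x^\star\|^2-\|x_n-w\|^2$ converges by~\eqref{eq:descent}. Its limit equals $-\|x^\star-w\|^2$ by~\eqref{eq:Opial}, and it equals $\|x^\star-w\|^2$ after exchanging the roles of $x^\star$ and $w$. Hence $w=x^\star$, and $x_n\rightharpoonup x^\star$ by Fact~\ref{fact:weak}.
\end{proof}

\begin{remark}[Comparison with the original proof]
Once the DR theorem quoted in~\cite{AC} is unfolded, the two proofs differ as follows.
\begin{enumerate}[label=(\roman*)]
\item No strengthenings are introduced. This removes the computation of their resolvents and of the zeros of their sum, the verification of their maximal and strong monotonicity, and the translation of the conclusions back to $A$ and $B$. It suffices to exhibit the single point $z$.
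\item The Krasnosel'ski\u{\i}--Mann theorem obtains descent from the averaging, through the term $\lambda_n(1-\lambda_n)\|x_n-T(x_n)\|^2$. In~\eqref{eq:descent} the descent comes from $\beta<1$, and plain convexity is enough.
\item The demiclosedness principle, the identification of the shadow of the limit with the solution, and the strong convergence under strong monotonicity are three separate arguments in the DR theory. Here they are all read off from~\eqref{eq:limit}.
\end{enumerate}
\end{remark}

\begin{remark}[The relaxation parameters]
Theorem~\ref{th:AAMR} allows $\lambda_n\equiv1$. This choice is excluded in~\cite{AC} and was considered in~\cite{ABMW,DPres} by appealing to a further theorem on the Peaceman--Rachford algorithm. For two strongly monotone operators, constant parameters larger than one are studied in~\cite{MS}. The assumption $\sum_{n\geq0}\lambda_n=+\infty$ cannot be dropped. Indeed, if $A=B=0$ and $q=0$, then $p=0$ and the shadows are $x_n=\prod_{k<n}(1-c\lambda_k)\,x_0$. For $\beta\neq\frac12$ and $x_0\neq0$, they tend to zero only if the sum diverges.
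\end{remark}

Two short pieces of classical fixed point theory remain in the proof: the estimate~\eqref{eq:residual} and the uniqueness of the weak cluster point. Our last example shows that every proof must contain or quote an argument of this kind, since the theorem has a form of the Krasnosel'ski\u{\i}--Mann theorem as a special case.

\begin{example}[Krasnosel'ski\u{\i}--Mann iterations]
Let $N:\Hi\to\Hi$ be nonexpansive with $\Fix N\neq\emptyset$. The mapping $\frac12(\Id-N)$ is firmly nonexpansive, so it is the resolvent of a maximally monotone operator $A$ (see~\cite[Corollary~23.9]{BC17}), and $A(0)=\Fix N$. Let $B$ be the operator with graph $\{0\}\times\Hi$, for which $J_B=0$, and take $q=0$ and $\gamma=1$. Then $(A+B)(0)=\Hi$, so the range condition holds, and~\eqref{eq:AAMR} becomes
\[
x_{n+1}=(1-\beta\lambda_n)x_n+\beta\lambda_nN(x_n),\quad n=0,1,2,\ldots.
\]
Assertion~\ref{it:ii} states that this sequence converges weakly to a fixed point of $N$.
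\end{example}

\end{document}
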